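# Distributed Optimization Over State-Dependent Random Networks: Necessary and Sufficient Step-Size Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghajan and Touri proved that the distributed subgradient method converges almost surely over dependent random networks that are row-stochastic, column-stochastic in conditional expectation, and uniformly conditionally connected. We remove the uniform connectivity. The guaranteed strength of a link may decay with time, may vanish as its two agents approach agreement, and may decay arbitrarily fast as they move apart. No spanning tree is required. For each such class of networks, we determine exactly which positive step-size sequences guarantee almost sure convergence to a common minimizer. The theorem of Aghajan and Touri is the case of constant link strength.

## 1 Introduction

In distributed optimization, $n$ agents minimize $F=\sum_{i=1}^n f_i$, where only agent $i$ knows $f_i$. In the method of Nedić and Ozdaglar [10], each agent repeatedly averages the estimates it receives and takes a subgradient step on its own cost.

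Lobel and Ozdaglar [6] analyzed this method for independent doubly stochastic random weights. Morral, Bianchi and Fort [8] treated i.i.d. row-stochastic weights with a column-stochastic mean. Aghajan and Touri [1] allowed the weights to depend on the whole past, under a conditional $B$-connectivity assumption. Other works treat noise and unbounded subgradients [5], or last-iterate rates [16]. These results all assume a uniform amount of connectivity or mixing. Bianchi and Jakubowicz [4] let the mixing weaken with time, for independent weights.

Uniformity fails for a natural kind of dependence, in which the quality of a link depends on the distance between the estimates at its two ends. Disagreement then weakens the network, which allows more disagreement. The closest work on this feedback is by Lobel, Ozdaglar and Feijer [7]. They give sufficient step-size conditions for almost surely doubly stochastic weights whose link probabilities decay polynomially with distance. State-dependent weights also appear in [15], where the averaging contracts uniformly, and in [2], which uses a different algorithm for smooth strongly convex costs.

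In this paper, we replace the constant lower bound on the expected weights in [1] by a function of time and distance. We show that three conditions on the step-sizes are together necessary and sufficient for convergence over the resulting class of networks. The first is non-summability. The second replaces square-summability and depends on the links at short distances. The third depends on the links at long distances and has no counterpart in [1]. To our knowledge, no exact condition was known for such networks.

Our Lyapunov functions are the quadratic ones of [9, 13, 14], and the last step of the convergence proof follows [1]. The series in Lemma 1 is analogous to a condition of Attouch and Czarnecki [3] for penalty dynamics. The new ingredients are a contraction over suitably chosen epochs, a resulting dichotomy between convergence and unbounded disagreement, and the matching counterexamples.

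Section 2 states the results. Sections 3 and 4 study the averaging dynamics without and with an input. Section 5 proves sufficiency, Section 6 proves necessity, and Section 7 concludes.

**Notation and Basic Terminology:** We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm. For $\mathbf x\in(\mathbb R^m)^n$, let
$$\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i,\qquad \mathrm d(\mathbf x)=\max_{i,j}\|\mathbf x_i-\mathbf x_j\|,\qquad V(\mathbf x)=\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2 .$$
Then $\mathrm d^2/2\le V\le n\,\mathrm d^2$. The letter $C$ denotes finite deterministic constants that do not depend on time and may change between occurrences. Relations between random variables hold almost surely.

We use three classical facts about adapted sequences.

- **(M1)** [11] Suppose $Y_k,Y'_k,Y''_k\ge0$ and $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-Y'_k+Y''_k$. On the event $\{\sum Y''_k<\infty\}$, $Y_k$ has a finite limit and $\sum Y'_k<\infty$.
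- **(M2)** [12, VII.5] If $0\le Y_k\le1$, then $\sum Y_k$ and $\sum\mathbb E[Y_{k+1}\mid\mathcal F_k]$ are finite on the same event.
- **(M3)** [12, VII.5] On the event that a martingale with uniformly bounded increments is bounded above or bounded below, it converges and its squared increments are summable.

## 2 Problem Formulation and Main Results

### 2.1 General Framework

**Assumption 1 (Objective Functions).**

(a) Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and its subgradients have norm at most $L$.

(b) The set $\mathcal Z$ of minimizers of $F$ is non-empty. We write $F^*=\min F$.

(c) For a given $p\in[0,1]$, we have $f_i(z)\ge-C(1+\|z\|^p)$ for all $i$ and $z$.

Part (c) with $p=1$ follows from (a). Thus $p=1$ is exactly the setting of [1], and a smaller $p$ will permit more step-sizes. Non-negative losses have $p=0$.

The agents follow the dynamics
$$\mathbf x(t+1)=W(t+1)\mathbf x(t)-\alpha(t)\mathbf g(t),\qquad t\ge0, \tag{1}$$
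where $\mathbf g_i(t)$ is a subgradient of $f_i$ at $\mathbf x_i(t)$ and the step-sizes $\alpha(t)>0$ are deterministic. The processes $W$, $\mathbf x$ and $\mathbf g$ are adapted to a filtration $\{\mathcal F(t)\}$. The initial state may be any bounded random vector, so other initial times reduce to this case by a shift.

### 2.2 Our Contribution

We keep the stochasticity assumption of [1].

**Assumption 2 (Stochasticity).** Each $W(t)$ is row-stochastic, and each $\mathbb E[W(t+1)\mid\mathcal F(t)]$ is column-stochastic.

Fix an integer $B\ge1$. *Window* $k$ consists of the steps $kB\le t<(k+1)B$. We write $d_k=\mathrm d(\mathbf x(kB))$.

The guaranteed link strength is described by a *profile*. This is a sequence of functions $\varphi_k:[0,\infty)\to[0,1/4]$, each non-decreasing on $[0,1]$, such that
$$\varphi_k(r)=\eta_k\psi(r)\quad\text{for } r\ge1,\qquad \sum_k\eta_k=\infty .$$
Here $\psi$ is positive and non-increasing, with $\psi(1)=1$. We require that either $\inf_{r\ge1}r^2\psi(r)>0$ (a *slow tail*) or $r^2\psi(r)$ is non-increasing (a *fast tail*). The functions $\varphi_k$ may vanish near zero, and some $\eta_k$ may be zero. Put $\hat\varphi_k(r)=\varphi_k(\min\{r,1\})$.

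**Assumption 3 (State-Dependent Connectivity).** There are $\gamma,\kappa\in(0,1]$ such that:

(a) $w_{ii}(t)\ge\gamma$ for all $i$ and $t$.

(b) Whenever $d_k>0$, there is a pair $(i,j)$ whose distance $\ell_k=\|\mathbf x_i(kB)-\mathbf x_j(kB)\|$ satisfies
$$\ell_k\ge\kappa d_k\qquad\text{and}\qquad \sum_{t=kB}^{(k+1)B-1}\mathbb E[w_{ij}(t+1)\mid\mathcal F(kB)]\ge\varphi_k(\ell_k).$$

We take the first such pair in a fixed order, and set $\ell_k=0$ if $d_k=0$. Then $\ell_k$ is $\mathcal F(kB)$-measurable.

For the step-size conditions, let
$$a_k=\sum_{t=kB}^{(k+1)B-1}\alpha(t),\qquad \sigma_k=\sum_{j<k}a_j,\qquad \tau_k=\sum_{j<k}\eta_j,\qquad \rho_k=(1+\sigma_k)^{1/(2-p)} .$$
When $\sigma_k\to\infty$, we group the windows into deterministic *epochs*. Set $k_0=0$ and
$$k_{s+1}=\min\Big\{k>k_s:\ \sum_{j=k_s}^{k-1}\hat\varphi_j(\sigma_k-\sigma_{k_s})\ge1\Big\},\qquad A_s=\sigma_{k_{s+1}}-\sigma_{k_s}. \tag{2}$$
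The minimum exists because $\sigma_k$ and $\tau_k$ tend to infinity. Epoch $s$ consists of the windows $k_s\le k<k_{s+1}$, and $A_s$ is its total step-size. Informally, an epoch ends once the network has had time to act on the disagreement created during it.

**Assumption 4 (Step-sizes).**

(a) $\sum_t\alpha(t)=\infty$.

(b) $\sum_sA_s^2<\infty$.

(c) $\sup_k\tau_k\,\psi(c\rho_k)=\infty$ for every $c\ge1$.

Let $\Omega^*$ be the event that all the $\mathbf x_i(t)$ converge to one and the same point of $\mathcal Z$.

**Theorem 1.** *Under Assumptions 1–4, $\Pr(\Omega^*)=1$.*

*If Assumption 4(c) is omitted, then almost surely either $\Omega^*$ occurs or $\mathrm d(\mathbf x(t))\to\infty$. The second alternative has probability zero if every $f_i(z)$ tends to infinity as $\|z\|\to\infty$.*

**Theorem 2.** *Fix any $B$, any profile, any $p\in(0,1]$, and any positive step-size sequence violating Assumption 4. Then there is an instance of (1) with $n=2$ and $m=1$ that satisfies Assumptions 1–3 and has $\Pr(\Omega^*)=0$.*

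Thus, for $p\in(0,1]$, Assumption 4 is necessary and sufficient for convergence over the class defined by Assumptions 1–3. No monotonicity or regularity of the step-sizes is assumed.

The following lemma, proved in the Appendix, makes the conditions easy to check. Let
$$r_k=\inf\{r>0:\ r\hat\varphi_k(r)\ge a_k\},\qquad \inf\emptyset=\infty .$$

**Lemma 1.** *Suppose that Assumption 4(a) holds.*

*(i) If $\sum_ka_kr_k<\infty$, then 4(b) holds.*

*(ii) The converse holds if the $r_k$ are finite and $r_k\le Cr_j$ for all $j\le k$.*

*(iii) If 4(b) holds, then $\sup_k\tau_k/\rho_k^2=\infty$. Hence 4(b) implies 4(c) for slow tails.*

We now discuss some consequences.

**1. Uniformly connected networks.** Assumption 3 of [1] requires self-loops and, in each window, a spanning rooted tree of links whose conditional expected weight exceeds $\gamma$ at some step. The tree path between two farthest agents contains a link of length at least $d_k/n$. So our Assumption 3 holds with $\kappa=1/n$ and $\varphi_k\equiv\min\{\gamma,1/4\}$.

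The epochs then have constant length, and Assumption 4 reduces to $\sum\alpha(t)=\infty$ and $\sum\alpha^2(t)<\infty$. This recovers Theorem 1 of [1] without its additional hypotheses $\alpha(t)\le Kt^{-\beta}$ and $\alpha(t)/\alpha(t+1)\to1$.

**2. Distance-dependent link failure.**

**Example 1.** Fix a connected undirected graph. Given $\mathcal F(t)$, let each message from $j$ to a neighbor $i$ arrive with probability $P(\|\mathbf x_i(t)-\mathbf x_j(t)\|)$. Failures may be one-way and arbitrarily correlated. Each received estimate gets weight $1/n$, and the receiver keeps the remaining weight.

The conditional mean of $W(t+1)$ is symmetric. Hence Assumptions 2 and 3 hold with $B=1$, $\gamma=\kappa=1/n$, and any profile with $\varphi_k\le P/n$. No positive lower bound on $P$ is needed.

For power laws, the admissible region is explicit. The calculation is in the Appendix.

**Corollary 1.** *Let $\varphi_k(r)=\eta_0(k+1)^{-\mu}\min\{r^\nu,r^{-b}\}$, where $0<\eta_0\le1/4$, $0\le\mu<1$ and $\nu,b\ge0$. Let $\alpha(t)=(t+1)^{-\beta}$ and $p\in(0,1]$. Then $\Pr(\Omega^*)=1$ for every instance satisfying Assumptions 1–3 if and only if*
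$$\frac{1+\nu+\mu}{2+\nu}<\beta\le1\qquad\text{and}\qquad b(1-\beta)<(2-p)(1-\mu).$$

For polynomial decay with distance, as in [7], take $\nu=\mu=0$, $b>0$ and $p=1$. The region is then $\max\{1/2,\,1-1/b\}<\beta\le1$.

Faster decay is also covered. For $\varphi_k(r)=\eta_0\min\{1,\exp(1-r^2)\}$ and $p=1$, Assumption 4(c) becomes $\liminf_k\sigma_k/\sqrt{\log k}=0$. The step-size $1/(t+1)$ can then fail, while $1/((t+2)\log(t+2))$ always succeeds.

**3. Communication triggered by disagreement.** Suppose that, on a connected graph, only the two neighbors who disagree most average their estimates, as in [15]. Assumption 3 holds with a constant profile. The same is true of the one-way version in which a fair coin selects the agent who moves to the midpoint.

Alternatively, links may be silent below a threshold $\epsilon_k\in(0,1]$, so that $\varphi_k(r)=\eta_0\mathbf 1_{\{r\ge\epsilon_k\}}$. Here $r_k=\max\{\epsilon_k,a_k/\eta_0\}$. For non-increasing step-sizes and thresholds, the exact conditions are $\sum a_k=\infty$ and $\sum a_k(a_k+\epsilon_k)<\infty$.

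## 3 Autonomous Averaging Dynamics

The analysis in [1] rests on exponential mixing of the products of the weight matrices, which need not hold here. We instead measure what a single averaging step dissipates. Let
$$\mathbf v(t)=W(t+1)\mathbf x(t),\qquad \mathcal E(t)=\sum_{i,j}w_{ij}(t+1)\|\mathbf x_i(t)-\mathbf x_j(t)\|^2 .$$
By convexity of the squared norm,
$$\sum_i\|\mathbf v_i(t)-\mathbf x_i(t)\|^2\le\mathcal E(t). \tag{3}$$
The next estimate is a standard one; compare [9, 13, 14].

**Lemma 2.** *Under Assumptions 2 and 3(a), every bounded $\mathcal F(t)$-measurable vector $z$ satisfies*
$$\mathbb E\Big[\sum_i\|\mathbf v_i(t)-z\|^2+\gamma\mathcal E(t)\ \Big|\ \mathcal F(t)\Big]\le\sum_i\|\mathbf x_i(t)-z\|^2 .$$

*Proof:* We omit the time arguments. Since row $i$ is a probability vector,
$$\|\mathbf v_i-z\|^2=\sum_jw_{ij}\|\mathbf x_j-z\|^2-\frac12\sum_{j,l}w_{ij}w_{il}\|\mathbf x_j-\mathbf x_l\|^2 .$$
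Keeping only the terms with $j=i$ or $l=i$ shows that the subtracted quantity is at least $\gamma\sum_jw_{ij}\|\mathbf x_i-\mathbf x_j\|^2$. Now sum over $i$ and use $\sum_i\mathbb E[w_{ij}(t+1)\mid\mathcal F(t)]=1$. ∎

## 4 Averaging Dynamics with Bounded Feedback

In this section we consider any adapted process of the form
$$\mathbf x(t+1)=W(t+1)\mathbf x(t)+\mathbf u(t),\qquad \|\mathbf u_i(t)\|\le L\alpha(t),$$
under Assumptions 2, 3, 4(a) and 4(b). This includes (1). Each $\mathbf x(t)$ is a bounded random vector, so all the expectations below are finite. Also,
$$\sum_t\alpha^2(t)\le\sum_ka_k^2\le\sum_sA_s^2<\infty. \tag{4}$$

Let $Q_k$ be the sum of $\mathcal E(t)$ over window $k$. We first show that the single link of Assumption 3(b) forces dissipation.

**Lemma 3.** *For every $k$,*
$$\ell_k^2\varphi_k(\ell_k)\le15B^2\big(\mathbb E[Q_k\mid\mathcal F(kB)]+L^2a_k^2\big).$$

*Proof:* Let $t$ lie in window $k$. By (3) and the Cauchy–Schwarz inequality, every agent satisfies
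$$\|\mathbf x_i(t)-\mathbf x_i(kB)\|\le\sqrt{BQ_k}+La_k .$$
Fix $(i,j)$ and put $r=\|\mathbf x_i(kB)-\mathbf x_j(kB)\|$. The triangle inequality gives
$$r^2\le3\|\mathbf x_i(t)-\mathbf x_j(t)\|^2+12BQ_k+12L^2a_k^2 .$$
Multiply by $w_{ij}(t+1)\le1$ and sum over the window to get
$$r^2\sum_tw_{ij}(t+1)\le15B^2(Q_k+L^2a_k^2).$$
Take the conditional expectation given $\mathcal F(kB)$. The resulting inequality holds for all pairs simultaneously, and hence for the pair of Assumption 3(b). ∎

Let $T_s=k_sB$, $V_s=V(\mathbf x(T_s))$ and $D_s=\mathrm d(\mathbf x(T_s))$. Row-stochastic averaging does not increase $\mathrm d$, and the input increases it by at most $2L\alpha(t)$. Therefore
$$D_{s+1}-2LA_s\le\mathrm d(\mathbf x(t))\le D_s+2LA_s\qquad(T_s\le t\le T_{s+1}). \tag{5}$$

The next lemma explains the definition of the epochs. On bounded sets, each epoch contracts by a fixed factor, however weak the links become near consensus.

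**Lemma 4.** *For every $R>0$, there are $\lambda<1$ and $C$ such that, for all $s$,*
$$\mathbb E[V_{s+1}\mid\mathcal F(T_s)]\le\lambda V_s+CA_s^2\qquad\text{on }\{V_s\le R\}.$$

*Proof:* The mean minimizes the sum of squared distances, and $\|\mathbf v_i(t)-\bar{\mathbf x}(t)\|\le\mathrm d(\mathbf x(t))$. Hence
$$V(\mathbf x(t+1))\le\sum_i\|\mathbf v_i(t)-\bar{\mathbf x}(t)\|^2+2nL\alpha(t)\mathrm d(\mathbf x(t))+nL^2\alpha^2(t).$$
Apply Lemma 2 with $z=\bar{\mathbf x}(t)$, sum over the epoch, and use (5) and Lemma 3. With $c_0=\gamma/(15B^2)$, this gives
$$\mathbb E\Big[V_{s+1}+c_0\sum_{k=k_s}^{k_{s+1}-1}\ell_k^2\varphi_k(\ell_k)\ \Big|\ \mathcal F(T_s)\Big]\le V_s+2nLA_sD_s+6nL^2A_s^2 . \tag{6}$$

Suppose that $V_s\le R$. By (5), every $\ell_k$ in the epoch is at most
$$R'=1+\sqrt{2R}+2L\sup_jA_j .$$
Thus $\varphi_k(\ell_k)\ge\psi(R')\hat\varphi_k(\ell_k)$.

Let $K=\max\{4L,2/\kappa\}$. If $D_{s+1}\ge KA_s$, then (5) gives, throughout the epoch,
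$$\ell_k\ge\kappa d_k\ge\kappa D_{s+1}/2\ge A_s .$$
By (2), the numbers $\hat\varphi_k(A_s)$ sum to at least one over the epoch. Therefore
$$\sum_{k=k_s}^{k_{s+1}-1}\ell_k^2\varphi_k(\ell_k)\ge\frac{\kappa^2\psi(R')}4\big(D_{s+1}^2-K^2A_s^2\big).$$
This also holds if $D_{s+1}<KA_s$, since the right side is then negative.

Put $\varepsilon=c_0\kappa^2\psi(R')/(8n)$. Substitute the last inequality into (6), and use $D_{s+1}^2\ge V_{s+1}/n$ and $2nLA_sD_s\le\varepsilon V_s+CA_s^2$. We obtain
$$(1+2\varepsilon)\,\mathbb E[V_{s+1}\mid\mathcal F(T_s)]\le(1+\varepsilon)V_s+CA_s^2 ,$$
which proves the claim. ∎

**Lemma 5.** *Almost surely, either $\mathrm d(\mathbf x(t))\to\infty$, or*
$$\mathrm d(\mathbf x(t))\to0\qquad\text{and}\qquad\sum_t\alpha(t)\,\mathrm d(\mathbf x(t))<\infty. \tag{7}$$

*Proof:* For a positive integer $R$, let $U_s=\min\{V_s,R\}$. Then
$$\mathbb E[U_{s+1}\mid\mathcal F(T_s)]\le U_s-(1-\lambda)V_s\mathbf 1_{\{V_s\le R\}}+CA_s^2 .$$
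On $\{V_s\le R\}$ this follows from Lemma 4. On the complement it follows from $U_{s+1}\le R=U_s$. By (M1), almost surely and for all $R$ at once, $U_s$ converges and $\sum_sV_s\mathbf 1_{\{V_s\le R\}}<\infty$.

Fix such a sample path. If $V_s\to\infty$, then $\mathrm d(\mathbf x(t))\to\infty$ by (5).

Otherwise, choose $R>\liminf_sV_s$. Then $\lim_sU_s<R$, so $V_s<R$ eventually and $\sum_sV_s<\infty$. Hence $\sum_sD_s^2<\infty$. By (5), $\mathrm d(\mathbf x(t))\to0$, and by the Cauchy–Schwarz inequality,
$$\sum_t\alpha(t)\mathrm d(\mathbf x(t))\le\sum_sA_s(D_s+2LA_s)<\infty .$$
∎

## 5 Convergence Analysis of the Main Dynamics

We return to (1). Fix $z\in\mathcal Z$, and let
$$S(t)=\sum_i\|\mathbf x_i(t)-z\|^2,\qquad G(t)=F^*-\sum_if_i(\mathbf x_i(t)).$$
Note that $\mathrm d^2(\mathbf x(t))\le2S(t)$. The quantity $G(t)$ is the cost that the agents save by disagreeing.

**Lemma 6.** *Under Assumptions 1, 2 and 3(a), with $C_1=nL^2(1+2/\gamma)$,*
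$$\mathbb E\Big[S(t+1)+\frac\gamma2\mathcal E(t)\ \Big|\ \mathcal F(t)\Big]\le S(t)+2\alpha(t)G(t)+C_1\alpha^2(t).$$

*Proof:* Omitting time arguments, the subgradient inequality gives
$$\langle\mathbf g_i,\mathbf v_i-z\rangle\ge f_i(\mathbf x_i)-f_i(z)-L\|\mathbf v_i-\mathbf x_i\|. \tag{8}$$
Expanding the squares in $S(t+1)$, we get
$$S(t+1)\le\sum_i\|\mathbf v_i-z\|^2+2\alpha G+2\alpha L\sum_i\|\mathbf v_i-\mathbf x_i\|+nL^2\alpha^2 .$$
By Young's inequality and (3), the third term is at most $\frac\gamma2\mathcal E+2nL^2\alpha^2/\gamma$. Now apply Lemma 2. ∎

We next exclude the first alternative of Lemma 5. During the first $k$ windows, the agents travel a distance of order at most $\rho_k$, and the expected dissipation is of order at most $\rho_k^2$. Under Assumption 4(c), staying apart would dissipate more than this.

**Lemma 7.** *Under Assumptions 1–4, $\Pr(\mathrm d(\mathbf x(t))\to\infty)=0$.*

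*Proof:* Let $h(t)=2\alpha(t)\max\{G(t),0\}+C_1\alpha^2(t)$, and let
$$M_k=1+\mathbb E[S(0)]+\sum_{t<kB}\mathbb E[h(t)].$$
By Lemma 6 and optional stopping, every stopping time $T\le kB$ satisfies
$$1+\mathbb E\Big[S(T)+\frac\gamma2\sum_{t<T}\mathcal E(t)\Big]\le M_k. \tag{9}$$

Assumption 1(c) gives $G(t)\le C(1+S(t))^{p/2}$. By Jensen's inequality, (9), (4) and $M_k\ge1$,
$$M_k\le C+C\sigma_kM_k^{p/2}\le C(1+\sigma_k)M_k^{p/2}.$$
Hence $M_k\le C\rho_k^2$.

Taking $T=kB$ in (9), and using Lemma 3 and (4), we obtain
$$\mathbb E\Big[\sum_{j<k}\ell_j^2\varphi_j(\ell_j)\Big]\le C\rho_k^2 . \tag{10}$$
Next, let $T$ be the minimum of $kB$ and the first time at which $S(t)>c^2\rho_k^2/2$. Then (9) gives
$$\Pr\Big(\max_{j\le k}d_j>c\rho_k\Big)\le C/c^2, \tag{11}$$
where $C$ depends on neither $c$ nor $k$.

Suppose that the lemma is false. Then there are $J$ and $q>0$ such that, with probability at least $2q$, we have $d_j\ge1/\kappa$ for all $j\ge J$. Choose $c\ge1$ so that the bound in (11) is at most $q$. For each $k>J$, with probability at least $q$,
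$$1\le\ell_j\le c\rho_k\qquad\text{for all }J\le j<k .$$
So (10) yields
$$q\,(\tau_k-\tau_J)\inf_{1\le r\le c\rho_k}r^2\psi(r)\le C\rho_k^2\qquad\text{for all }k>J.$$

For a fast tail, the infimum equals $c^2\rho_k^2\psi(c\rho_k)$. Then $\tau_k\psi(c\rho_k)$ is bounded, contrary to Assumption 4(c). For a slow tail, $\tau_k/\rho_k^2$ is bounded, contrary to Lemma 1(iii). ∎

*Proof of Theorem 1:* We first show that $\Omega^*$ occurs almost surely on the event (7). Since each $f_i$ is $L$-Lipschitz,
$$G(t)\le-\big(F(\bar{\mathbf x}(t))-F^*\big)+nL\,\mathrm d(\mathbf x(t)).$$
By Lemma 6, (4) and (M1), on the event (7) the sequence $S(t)$ converges and
$$\sum_t\alpha(t)\big(F(\bar{\mathbf x}(t))-F^*\big)<\infty. \tag{12}$$

We have $S(t)=n\|\bar{\mathbf x}(t)-z\|^2+V(\mathbf x(t))$, and the last term tends to zero. So $\|\bar{\mathbf x}(t)-z\|$ converges. Outside one null set, this holds for every $z$ in a countable dense subset of $\mathcal Z$. By the triangle inequality, it then holds for every $z\in\mathcal Z$.

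In particular, $\bar{\mathbf x}(t)$ is bounded. By (12) and Assumption 4(a), $\liminf_tF(\bar{\mathbf x}(t))=F^*$, so $\bar{\mathbf x}(t)$ has a cluster point $z^*\in\mathcal Z$. The convergent sequence $\|\bar{\mathbf x}(t)-z^*\|$ must therefore tend to zero. Since $\mathrm d(\mathbf x(t))\to0$, every $\mathbf x_i(t)$ tends to $z^*$.

Together with Lemma 5, this proves the dichotomy. Under Assumption 4(c), Lemma 7 then gives $\Pr(\Omega^*)=1$.

Finally, suppose that every $f_i$ tends to infinity at infinity. On the event $\mathrm d(\mathbf x(t))\to\infty$, we then have $G(t)\to-\infty$. By Lemma 6 and (M1), $S(t)$ is almost surely bounded on this event. Since $\mathrm d^2\le2S$, the event is null. ∎

**Remark.** Inequality (8) also holds if $\mathbf g_i(t)$ is an $\mathcal F(t+1)$-measurable subgradient at the averaged point $\mathbf v_i(t)$. So Theorem 1 holds for that variant of (1), with the same proof.

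## 6 Necessity of the Step-Size Conditions

We give one construction for each part of Assumption 4. All have $n=2$, $m=1$, $\gamma=1/2$ and $\kappa=1$. When (b) fails, one-way communication makes the average wander.

**Lemma 8.** *Suppose that 4(a) holds and 4(b) fails. Then $\Pr(\Omega^*)=0$ for an instance that satisfies Assumptions 1–3 with non-negative costs.*

*Proof:* Let $H(x)=\frac14\max\{|x|-1,0\}$, and let
$$f_1(x)=\tfrac12|x-3|+H(x),\qquad f_2(x)=\tfrac12|x+3|+H(x).$$
Then $\mathcal Z=[-1,1]$. Start from $\mathbf x(0)=0$, and fix a subgradient selection $H'$ for $H$.

Set $W(t+1)=I$ unless $t=kB$ for some $k$. At step $kB$, a *contact* occurs with conditional probability $4\varphi_k(d_k)$. In a contact, a fair coin selects one agent, who uses the weights $(1/2,1/2)$, while the other agent does not average. Without a contact, $W(kB+1)=I$. Both off-diagonal entries have conditional mean $\varphi_k(d_k)$, so Assumptions 2 and 3 hold.

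*Step 1: the squared disagreement has finite variation on $\Omega^*$.* On $\Omega^*$, for all large $t$, both estimates lie in $(-3,3)$ and $\Delta=\mathbf x_1-\mathbf x_2$ satisfies $|\Delta|\le1$. Split each step into an averaging half-step and a subgradient half-step. The first halves $\Delta$ at a contact and otherwise leaves it unchanged. The second adds
$$\alpha(t)\big(1+H'(\mathbf x_2(t))-H'(\mathbf x_1(t))\big)\ge\alpha(t)/2 .$$
By 4(a), $\Delta$ is eventually positive.

Let $\xi_k$ be the change in $\bar{\mathbf x}$ caused by the averaging at step $kB$. It equals $\pm d_k/4$ at a contact and zero otherwise. The process
$$N_k=\sum_{j<k}\xi_j\mathbf 1_{\{d_j\le1\}}$$
is a martingale with bounded increments. On $\Omega^*$, the indicators are eventually one.

For large $t$, the subgradient half-step changes $\bar{\mathbf x}$ by $-\alpha(t)\big(H'(\mathbf x_1(t))+H'(\mathbf x_2(t))\big)/2$. These changes are eventually all non-positive if the common limit is non-negative, and eventually all non-negative otherwise. Since $\bar{\mathbf x}(t)$ converges, $N_k$ is bounded on one side. By (M3), $\sum_k\xi_k^2<\infty$ on $\Omega^*$.

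At late times, $\Delta^2$ decreases only at contacts, and it then decreases by $\frac34d_k^2=12\xi_k^2$. Its total decrease is therefore finite. Since $\Delta^2$ is bounded, its total increase is finite too. Thus, if $\Gamma_s$ is the total variation of $\Delta^2$ over the half-steps of epoch $s$,
$$\sum_s\Gamma_s<\infty\qquad\text{on }\Omega^*. \tag{13}$$

*Step 2: a lower bound on the variation.* Call the windows of epoch $s$ other than the last one *early*, and let $A'_s$ be their total step-size. By the minimality in (2),
$$\sum_{k\text{ early}}\hat\varphi_k(A'_s)<1. \tag{14}$$
Call a contact in an early window *short* if $d_k\le\min\{A'_s,1\}$. By (14), the expected number of short contacts given $\mathcal F(T_s)$ is at most four. Let $E_s$ be the event that there are at most seven. Markov's inequality gives $\Pr(E_s\mid\mathcal F(T_s))\ge1/2$.

Consider a path in $\Omega^*$ and a large $s$ for which $E_s$ occurs. There are three cases.

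- If $A'_s<A_s/2$, the subgradient half-steps of the last window raise $\Delta$ by at least $A_s/4$, with no contact between them.
- If $A'_s\ge A_s/2$ and some early contact is not short, then that contact has $d_k>A'_s$, because $d_k\le1$. It lowers $\Delta^2$ by at least $3A_s^2/16$.
- Otherwise, at most seven contacts divide the early windows into at most eight runs. One run has total step-size at least $A_s/16$, and $\Delta$ rises by at least $A_s/32$ along it.

Since $\Delta>0$, each case gives $\Gamma_s\ge A_s^2/1024$. By (13), $\sum_sA_s^2\mathbf 1_{E_s}<\infty$ on $\Omega^*$.

On the other hand, $\sum_sA_s^2=\infty$. So (M2) gives $\sum_s\min\{A_s^2,1\}\mathbf 1_{E_s}=\infty$ almost surely. Hence $\Pr(\Omega^*)=0$. ∎

When (c) fails, the agents can move apart faster than the network pulls them together.

**Lemma 9.** *Let $p\in(0,1]$. Suppose that 4(a) and 4(b) hold and 4(c) fails. Then $\mathrm d(\mathbf x(t))\to\infty$ for a deterministic instance satisfying Assumptions 1–3.*

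*Proof:* By Lemma 1(iii), the tail is fast. Choose $c\ge1$ and $K$ such that $\tau_k\psi(c\rho_k)\le K$ for all $k$. We claim that
$$\sum_{j\le k}\eta_j(1+\sigma_j)\psi(2c\rho_j)\le4(K+1)(1+\sigma_k). \tag{15}$$
To see this, group the indices $j\le k$ according to the integer $i$ with $2^i\le1+\sigma_j<2^{i+1}$. If $j^*$ is the largest index of a group, then $2\rho_j\ge\rho_{j^*}$ throughout the group. The group therefore contributes at most
$$2^{i+1}(\tau_{j^*}+1)\psi(c\rho_{j^*})\le2^{i+1}(K+1).$$
Summing over the $i$ with $2^i\le1+\sigma_k$ proves (15).

Let $\theta=(2c)^{2-p}$ and $\Lambda=(16K+17)\theta$. Define
$$f_1(x)=-\frac\Lambda2\int_0^x\max\{1,2y\}^{p-1}\,dy,\qquad f_2(x)=f_1(-x).$$
These functions are convex and Lipschitz, and they satisfy Assumption 1(c) because $p>0$. Their sum is even, so $0\in\mathcal Z$.

At step $kB$, use the symmetric stochastic matrix with off-diagonal entries $w=\varphi_k(d_k)$. At all other steps, use $w=0$. Assumptions 2 and 3 hold.

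Start from $\mathbf x_1(0)=-\mathbf x_2(0)=\frac12\Lambda^{1/(2-p)}$. The symmetry $\mathbf x_2=-\mathbf x_1$ persists. As long as $\Delta=\mathbf x_1-\mathbf x_2\ge1$, we have
$$\Delta(t+1)=(1-2w)\Delta(t)+\Lambda\alpha(t)\Delta(t)^{p-1}>0 .$$
Let $Y=\Delta^{2-p}$. Convexity of $r\mapsto r^{2-p}$ gives
$$Y(t+1)\ge Y(t)+(2-p)\big(\Lambda\alpha(t)-2wY(t)\big)\ge Y(t)+\Lambda\alpha(t)-4wY(t). \tag{16}$$

We show by induction that
$$Y(t)\ge\theta\Big(1+\sum_{t'<t}\alpha(t')\Big),$$
which in particular keeps $\Delta\ge1$. The bound holds at $t=0$. Assume it up to time $t$, and let $k=\lfloor t/B\rfloor$. For $j\le k$ we have $d_j\ge2c\rho_j$. Since $r^{2-p}\psi(r)$ is non-increasing,
$$\varphi_j(d_j)\,d_j^{2-p}\le\theta\,\eta_j(1+\sigma_j)\psi(2c\rho_j).$$
Summing (16) and using $Y(0)=\Lambda$ and (15), we get
$$Y(t+1)\ge\Lambda\Big(1+\sum_{t'\le t}\alpha(t')\Big)-16\theta(K+1)(1+\sigma_k)\ge\theta\Big(1+\sum_{t'\le t}\alpha(t')\Big).$$
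This completes the induction. By 4(a), $\Delta(t)\to\infty$. ∎

*Proof of Theorem 2:* If 4(a) fails, take $f_1=f_2=|\cdot|$, all weights equal to $1/2$, and $\mathbf x_1(0)=\mathbf x_2(0)=1+\sum_t\alpha(t)$. Both estimates converge to $1\notin\mathcal Z$. Lemmas 8 and 9 cover the remaining cases. ∎

## 7 Conclusion and Future Research

We extended the convergence theorem of [1] to networks whose links weaken with time, near agreement, and at large distances, and we characterized the admissible step-sizes. The characterization concerns the whole class of networks with a given profile, so an individual network may admit more step-sizes.

For $p=0$, Assumption 4 is sufficient and its parts (a) and (b) are necessary, but we have not determined the exact form of part (c). Noisy subgradients and links of strictly bounded range are also left for future work.

## Appendix

*Proof of Lemma 1:* (i) Let $A'_s$ be the total step-size of the early windows of epoch $s$, that is, all but the last. Inequality (14) follows from (2) alone.

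An early window with $r_k<A'_s/2$ satisfies $a_k\le(A'_s/2)\hat\varphi_k(A'_s)$. By (14), such windows have total step-size at most $A'_s/2$. The other early windows therefore contribute at least $(A'_s)^2/4$ to $\sum a_kr_k$. Since $r_k\ge a_k$, the last window contributes at least $(A_s-A'_s)^2$. Hence
$$A_s^2\le8\sum_{k=k_s}^{k_{s+1}-1}a_kr_k ,$$
and summing over $s$ proves (i).

(ii) By (2), the sum of $A_s\hat\varphi_j(A_s)$ over epoch $s$ is at least $A_s$, which is the sum of $a_j$ over that epoch. So some window $j$ of the epoch has $A_s\hat\varphi_j(A_s)\ge a_j$, and thus $r_j\le A_s$. It follows that $r_k\le CA_s$ throughout epoch $s+1$. Consequently,
$$\sum_{k\ge k_1}a_kr_k\le C\sum_sA_sA_{s+1}<\infty .$$

(iii) Since $\hat\varphi_j\le\eta_j$, definition (2) gives $\tau_{k_s}\ge s$. For every $J$, the Cauchy–Schwarz inequality gives
$$\sigma_{k_s}\le\sum_{j<J}A_j+\sqrt s\,\Big(\sum_{j\ge J}A_j^2\Big)^{1/2}.$$
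Hence $\rho_{k_s}\le1+\sigma_{k_s}=o(\sqrt s)$, and $\tau_{k_s}/\rho_{k_s}^2\to\infty$. For a slow tail, $\psi(c\rho_k)$ is at least a positive multiple of $\rho_k^{-2}$, so 4(c) follows. ∎

*Proof of Corollary 1:* By Theorems 1 and 2, it suffices to evaluate Assumption 4. Part (a) is equivalent to $\beta\le1$, which we now assume. We write $\asymp$ for equality up to positive constant factors.

If $\beta<\mu$, then $a_k/\eta_k$ is bounded away from zero. Each epoch has $\sum\eta_k\ge1$, so $A_s$ is bounded away from zero and (b) fails. The stated lower bound on $\beta$ also fails, because it exceeds $\mu$.

If $\beta\ge\mu$, then $a_k\asymp(k+1)^{-\beta}$ and $r_k\asymp(k+1)^{-(\beta-\mu)/(1+\nu)}$. By Lemma 1, part (b) is equivalent to $\beta+(\beta-\mu)/(1+\nu)>1$. This is the stated lower bound.

For $\beta<1$, we have $\tau_k\psi(c\rho_k)\asymp k^{1-\mu-b(1-\beta)/(2-p)}$. This is unbounded exactly when $b(1-\beta)<(2-p)(1-\mu)$. For $\beta=1$, $\rho_k$ grows like a power of $\log k$, so both (c) and this inequality hold. ∎
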